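\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{The Worst-Case Error of Sign Truncated Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sign truncated matching pursuit (STrMP) is a greedy algorithm of Liu, Gong and Xu for one-bit compressed sensing. We determine its worst-case error over all $s$-sparse unit signals measured by one $m\times n$ Gaussian matrix. Let $\delta=s\log(mn)/m\le1$. If the algorithm selects $s+\ell$ indices, $0\le\ell\le s$, this error is at most a constant times $\min\{\sqrt\delta,\ \delta\sqrt{s/(\ell+1)}\}$. A matching lower bound holds whenever $\log(mn)=O(\log(n/s))$. In this range STrMP with $s$ indices loses a factor of up to $\sqrt s$, while with $2s$ indices it is optimal among all decoders, logarithmic factor included. We also show that the threshold for its first index to be correct for all signals is $m=\pi s^2\log(n/s)$.
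\end{abstract}

\section{Introduction}

In compressed sensing, a signal $\hat x\in\R^n$ with at most $s$ nonzero entries is recovered from $A\hat x$, where $A\in\R^{m\times n}$. A sensing device is built once and then used on many signals. For a random matrix one therefore asks for \emph{uniform} guarantees, in which a single draw of $A$ serves every sparse signal.

\subsection{One-Bit Compressed Sensing}

In the one-bit model of Boufounos and Baraniuk \cite{BB}, only
$$y=\sign(A\hat x)$$
is recorded, and $\hat x$ is taken to be a unit vector. Throughout, $A$ has independent standard normal entries, and
\begin{equation}\label{eq:delta}
2\le s\le n/2,\qquad L:=\log(mn),\qquad \delta:=\frac{sL}{m}\le1 .
\end{equation}
Jacques, Laska, Boufounos and Baraniuk \cite{JLBB} proved that, with high probability, any two $s$-sparse unit vectors with the same signs are within distance $O(\delta)$. So the sparsest consistent vector has uniform error $O(\delta)$, but finding it is a combinatorial problem.

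Liu, Gong and Xu \cite{LGX} proposed STrMP as a greedy substitute. It starts from the index $j_0$ of the largest entry of $|A^\top y|$, adds one index at a time, and never removes any. They proved that $j_0\in\supp(\hat x)$ with high probability for a fixed signal when $m\ge(\pi+o(1))s\log n$. On random signals they found STrMP about as accurate as binary iterative hard thresholding (BIHT).

Since STrMP is stopped at about $s$ indices, every wrong index takes the place of a correct one. This suggests the question studied here. \emph{Once $A$ is drawn, how large is the error of STrMP on its worst signal, and how many extra indices make it as accurate as the sparsest consistent vector?}

\subsection{Previous Work}

Plan and Vershynin \cite{PV} gave the first tractable decoder with a uniform guarantee. It is a linear program with the normalization $\|Ax\|_1=c_0$ that STrMP also uses. Hard thresholding of $A^\top y$ is analyzed in \cite{Fou}. Friedlander, Jeong, Plan and Y{\i}lmaz \cite{FJPY} obtained error decay close to $1/m$ for normalized BIHT. Matsumoto and Mazumdar \cite{MM} showed that this algorithm reaches uniform error $\varepsilon$ with
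\begin{equation}\label{eq:MM}
m=O\Big(\frac s\varepsilon\log\frac ns\,\sqrt{\log\frac1\varepsilon}+\frac s\varepsilon\log^{3/2}\frac1\varepsilon\Big).
\end{equation}
This is the best uniform bound for an efficient decoder that we know in the literature. Later work treats other quantizers \cite{CY}, the normalization step \cite{MMu} and model error \cite{CM}. None of these results applies to STrMP.

For linear measurements, orthogonal matching pursuit (OMP) recovers a fixed signal in $s$ steps from $O(s\log n)$ measurements \cite{TG}. Donoho \cite{Don} and Rauhut \cite{Rau} showed that greedy selection can be misled by a signal adapted to the matrix. Zhang \cite{Zha} proved that $O(s)$ steps restore uniform recovery. These results decide whether recovery is exact. With one-bit data some error always remains, and the issue is its size.

\subsection{Our Contribution}

We prove that STrMP with $s+\ell$ indices has worst-case error of order
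$$\min\Big\{\sqrt\delta,\ \delta\sqrt{\frac{s}{\ell+1}}\Big\}.$$
The upper bound needs only \eqref{eq:delta}. The lower bound holds when $\log(mn)=O(\log(n/s))$, for example when $s\le n^{0.99}$ and $m\le n^{100}$. In that range, $\ell=0$ gives the rate $s^{3/2}L/m$ for large $m$. The choice $\ell=s$ gives uniform error $\varepsilon$ from $O(\frac s\varepsilon\log\frac ns)$ measurements, which removes the extra logarithmic factors in \eqref{eq:MM} and cannot be improved by any decoder. We also find the sharp threshold for the first index to be correct for all signals.

The main tool bounds the \emph{sum} of the squared scores of all wrong indices along a run. It holds for all signals at once and drives both the upper and the lower bound. It starts from the independence of a residual and an unused column, which was exploited for a fixed signal in \cite{TG,LGX}. Our concentration estimate is a version, for the squared loss, of the approximate invertibility conditions in \cite{FJPY,MM,CY}. The idea of correlating the signal with columns outside its support comes from \cite{Don,Rau}.

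\subsection{Terminology and Organization}

The rows of $A$ are $a_i$ and its columns are $A_j$. The set of unit vectors with at most $k$ nonzero entries is $\Sigma_k$. For $T\subset[n]$, $A_T$ consists of the columns in $T$, and $x_T$ is $x$ with the entries outside $T$ set to zero. We put $\sign(0)=1$, $(t)_-=\min\{t,0\}$ and $\lambda=\sqrt{2/\pi}$. The positive constants $c,C$ may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. We ignore the null event that some $s$ columns of $A$ are linearly dependent.

Section 2 describes the algorithm and states the error bounds. Section 3 treats the first index, and Section 4 concludes. The two theorems are proved in the appendices.

\section{STrMP with Extra Indices}

For given signs $y$, define the residual and the loss of $x\in\R^n$ by
$$\rho(x):=-\diag(y)\,\big(\diag(y)Ax\big)_-,\qquad F(x):=\|\rho(x)\|_2^2 .$$
Thus $\rho(x)_i=-\ip{a_i,x}$ if $y_i\ip{a_i,x}<0$, and $\rho(x)_i=0$ otherwise. On an index set $\Lambda$, STrMP solves the convex quadratic program
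\begin{equation}\label{eq:sub}
\min\ F(x)\qquad\text{s.t.}\quad \supp(x)\subset\Lambda,\quad y^\top Ax=c_0 .
\end{equation}
The constant $c_0>0$ only scales the solution, so we take $c_0=\lambda m$.

\begin{lemma}\label{lem:sub}
If $A_\Lambda^\top y\ne0$, then \eqref{eq:sub} has a minimizer $x$, and all minimizers have the same residual. Every feasible $x'$ satisfies
\begin{equation}\label{eq:pyth}
\|\rho(x')-\rho(x)\|_2^2\le F(x')-F(x).
\end{equation}
The vector $v_\Lambda:=\rho(x)+F(x)y/c_0$ satisfies $A_\Lambda^\top v_\Lambda=0$.
\end{lemma}

\begin{proof}
The vectors $\diag(y)z-Ax$, with $z\ge0$ and $x$ feasible, form a nonempty polyhedron. For fixed $x$ the shortest of them is $\rho(x)$. So the optimal residual is the projection of $0$ onto this polyhedron, which gives existence, uniqueness and \eqref{eq:pyth}. Since $\nabla F=-2A^\top\rho$, optimality gives $A_\Lambda^\top(\rho(x)+\mu y)=0$ for some $\mu$. Taking the inner product with $x$ gives $\mu c_0=F(x)$.
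\end{proof}

The vector $v_\Lambda$ depends only on $y$ and $A_\Lambda$. We set $v_\emptyset=y$, and $v_\Lambda=0$ if $\Lambda\ne\emptyset$ and \eqref{eq:sub} is infeasible.

In \cite{LGX} the constraint $y^\top Ax=c_0$ is used to eliminate $x_{j_0}$, and the proxy of an index $j$ is
$$h_j=-\Big\langle A_j-\frac{y^\top A_j}{y^\top A_{j_0}}A_{j_0},\ \rho(x)\Big\rangle .$$
As $j_0\in\Lambda$, Lemma \ref{lem:sub} gives $h_j=-\ip{A_j,v_\Lambda}$. Hence STrMP, with exact subproblem solutions and zero residual tolerance, is Algorithm \ref{alg}. An $s$-sparse output corresponds to $\ell=0$. The loop printed in \cite{LGX} allows $s$ indices after $j_0$, which is $\ell=1$.

\begin{algorithm}[htb]
\caption{STrMP with $s+\ell$ indices}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, $y$, $s$, $\ell$
\STATE $\Lambda^0=\emptyset$, $v^0=y$, $k=0$
\WHILE{$v^k\ne0$ and $k<s+\ell$}
\STATE {\bf Match and identify:} $j_k=\argmax_j|\ip{A_j,v^k}|$
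\STATE {\bf Update:} $\Lambda^{k+1}=\Lambda^k\cup\{j_k\}$; $x^{k+1}$ solves \eqref{eq:sub} on $\Lambda^{k+1}$; $v^{k+1}=v_{\Lambda^{k+1}}$
\STATE $k=k+1$
\ENDWHILE
\RETURN $x^\sharp=x^k/\|x^k\|_2$
\end{algorithmic}
\end{algorithm}

If $v^k\ne0$, then $y_iv^k_i>0$ for all $i$, so $\ip{A\hat x,v^k}>0$. Thus $A^\top v^k\ne0$ and $j_k$ is a new index. Ties, and the choice among minimizers, may be settled by any fixed rule. The worst-case error is
$$\mathcal E_\ell(A):=\sup_{\hat x\in\Sigma_s}\|x^\sharp-\hat x\|_2 .$$

\begin{theorem}\label{th:main}
Assume \eqref{eq:delta}, let $0\le\ell\le s$, and put
$$\Phi:=\min\Big\{\sqrt\delta,\ \delta\sqrt{\frac s{\ell+1}}\Big\}.$$
\begin{itemize}
\item[(i)] With probability at least $1-3/(mn)$ we have $\mathcal E_\ell(A)\le C\Phi$, where $C$ is an absolute constant.
\item[(ii)] Suppose also that $\log(mn)\le D\log(n/s)$. With probability at least $1-Cn^{-c}$ we have $\mathcal E_\ell(A)\ge c\Phi$, where $c,C$ depend only on $D$.
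\end{itemize}
\end{theorem}

\begin{remark}
For $\ell\in\{0,1\}$, under the condition in (ii),
$$\mathcal E_\ell(A)\asymp\begin{cases}\sqrt{sL/m},& sL\le m\le s^2L,\\ s^{3/2}L/m,& m\ge s^2L.\end{cases}$$
Keeping the $s$ largest entries of $A^\top y$ already has uniform error $O(\sqrt{sL/m})$, by \eqref{eq:a} below. So up to $m\asymp s^2L$ the iterations do not improve the worst-case order. The bad signals depend on $A$, so this does not conflict with the experiments in \cite{LGX}.
\end{remark}

\begin{remark}
Under the same condition, the rate $\delta$ is reached if and only if $\ell+1$ is proportional to $s$, apart from the trivial case $\delta\asymp1$. No decoder beats this rate, by Lemma \ref{lem:any}. If an $s$-sparse output is required, one can run $2s$ steps, keep the $s$ largest entries and normalize. This multiplies the error by at most $4$.
\end{remark}

\section{The First Index}

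The reduction in \cite{LGX} assumes that $j_0\in\supp(\hat x)$. The next theorem says when this holds for all signals.

\begin{theorem}\label{th:first}
Let $s\to\infty$, $n/s\to\infty$ and $m/(s^2\log(n/s))\to\kappa\in(0,\infty)$. The following hold with probability tending to $1$.
\begin{itemize}
\item[(i)] If $\kappa>\pi$, then for every $\hat x\in\Sigma_s$ all maximizers of $j\mapsto|\ip{A_j,\sign(A\hat x)}|$ lie in $\supp(\hat x)$.
\item[(ii)] If $\kappa<\pi$, then there is an $\hat x\in\Sigma_s$ with $s$ equal nonzero entries for which no maximizer lies in $\supp(\hat x)$.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem \ref{th:main}(i) applies far below this threshold, so STrMP does not need a correct first index. Moreover, once $m\ge Cs^{3/2}L$, the output for $\ell=s$ has error below $1/(2\sqrt s)$. Its largest entry then lies in $\supp(\hat x)$ for every signal.
\end{remark}

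\section{Conclusion}

We have determined how the worst-case error of STrMP depends on the number of indices it selects. Stopping at the sparsity level costs a factor of up to $\sqrt s$, and $\ell$ extra indices reduce this to $\sqrt{s/(\ell+1)}$. Our lower bound does not cover $\log(mn)\gg\log(n/s)$. It also relies on \eqref{eq:pyth}, a property of the squared loss, so the worst-case error of the variant STrMP-$l_1$ in \cite{LGX} remains to be found.

\appendix

\section{Proof of Theorem \ref{th:main}(i)}

Constants in this appendix are absolute. For a signal $\hat x$ write $S=\supp(\hat x)$ and $g=A^\top y/c_0$, so the constraint in \eqref{eq:sub} reads $\ip{g,x}=1$. Let
$$f(\theta):=\frac{\theta-\sin\theta\cos\theta}{\pi}.$$
On $[0,\pi]$ this function is increasing, $f(\theta)\asymp\theta^3$, and $f(\theta)=\frac2{3\pi}\theta^3(1+O(\theta^2))$.

\begin{lemma}\label{lem:conc}
With probability at least $1-2/(mn)$, the following hold for all $\hat x\in\Sigma_s$ and $\xi,u\in\Sigma_{2s}$. If $\theta$ is the angle between $\hat x$ and $\xi$, and $t=\max\{\theta,\delta\}$, then
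\begin{align}
|\ip{g-\hat x,u}|&\le C\sqrt\delta,\label{eq:a}\\
\Big|\Big\langle\frac{A^\top\rho(\xi)}m-\frac{\hat x\sin\theta-\theta\xi}\pi,\ u\Big\rangle\Big|&\le Ct\sqrt{t\delta},\label{eq:b}\\
|F(\xi)/m-f(\theta)|&\le Ct^2\sqrt{t\delta}.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
We use Bernstein's inequality \cite[Theorem 2.10]{BLM} in the following form. If $\E|X|^p\le\nu\,p!\,b^p$ for all integers $p\ge1$, then the average of $m$ independent copies of $X$ is within $b(2\sqrt{\nu\tau/m}+\tau/m)$ of $\E X$ with probability at least $1-2e^{-\tau}$. We take $\tau=C'sL=C'm\delta$ with $C'$ large.

Fix $(\hat x,\xi,u)$. For a standard Gaussian vector $a$, let $W$ be the event $\sign(\ip{a,\hat x})\ip{a,\xi}<0$. The three estimates concern averages of copies of
$$X_1=\sign(\ip{a,\hat x})\ip{a,u},\qquad X_2=-1_W\ip{a,\xi}\ip{a,u},\qquad X_3=1_W\ip{a,\xi}^2 .$$
In a plane containing both vectors, take $\xi=(1,0)$ and $\hat x=(\cos\theta,\sin\theta)$. Let $(R,\phi)$ be the polar coordinates of the projection of $a$. Up to a null set, $W$ is the event $\phi\in(\pi/2,\pi/2+\theta)$ modulo $\pi$. Integration gives
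$$\E X_1=\lambda\ip{\hat x,u},\qquad \E X_2=\pi^{-1}\ip{\hat x\sin\theta-\theta\xi,u},\qquad \E X_3=f(\theta).$$
On $W$ we have $|\ip{a,\xi}|\le|\ip{a,\xi-\hat x}|\le\theta R$. Also $|\ip{a,u}|\le R+|Z|$, where $Z$ is centered Gaussian with variance at most $1$, and $R,\phi,Z$ are independent. So the moment condition holds with $(\nu,b)=(1,C)$, $(t,Ct)$ and $(t,Ct^2)$, respectively. This gives \eqref{eq:a}--\eqref{eq:c} at the fixed triple.

Next let $W'$ be the event $|\ip{a,\hat x}|\le\delta$, which has probability at most $\delta$, and put
$$Y_1=1_{W'}|\ip{a,u}|,\qquad Y_2=1_{W'}|\ip{a,\xi}\ip{a,u}|,\qquad Y_3=1_{W'}\ip{a,\xi}^2 .$$
On $W'$ we have $|\ip{a,\xi}|\le t(1+|Z_1|)$ and $|\ip{a,u}|\le1+|Z_2|$, for a pair of standard Gaussians independent of $W'$. So the moment condition holds with $\nu=\delta$ and the same three values of $b$. The average of each $Y_i$ is therefore at most $Cb\delta$, which is within the corresponding error bound.

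Take $\eta$-nets of $\Sigma_s$ and $\Sigma_{2s}$ with $\eta=(mn)^{-10}$ and cardinality at most $e^{CsL}$. With probability at least $1-2/(mn)$, the six estimates hold at all triples of net points, and $\|A\|_F\le mn$ by Markov's inequality.

Given any triple, let $(\hat x',\xi',u')$ be a nearest triple of net points. Replacing $(\xi,u)$ by $(\xi',u')$, with $y$ fixed, changes each summand by at most $2\eta(mn)^2\le2\delta^3$. Replacing $y$ by $\sign(A\hat x')$ affects only rows with $|\ip{a_i,\hat x'}|\le\eta mn\le\delta$. It therefore changes the average of $X_i$ by at most twice the average of $Y_i$ at the net triple. The expectations and $t$ change by $O(\eta)$. All these changes are within the stated bounds.
\end{proof}

Along a run of the algorithm, put
$$r_k:=\|\hat x_{S\setminus\Lambda^k}\|_2,\qquad \bar v^k:=v^k/\|v^k\|_2 ,$$
and let $\theta_k$ be the angle between $x^k$ and $\hat x$. The next lemma says that, outside $\Lambda^k$, the rescaled proxy is the signal plus a small error.

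\begin{lemma}\label{lem:step}
There are constants $\delta_0>0$ and $C_0\ge1$ with the following property. Suppose that $\delta\le\delta_0$ and that \eqref{eq:a}--\eqref{eq:c} hold. Let $\hat x\in\Sigma_s$, and let $k\le2s$ be reached by the algorithm.
\begin{itemize}
\item[(i)] If $k\ge1$, then $r_k\le\big\|x^k/\|x^k\|_2-\hat x\big\|_2\le\theta_k\le C(r_k+\delta)$.
\item[(ii)] If $r_k\ge C_0\delta$, then $v^k\ne0$, and some positive multiple $w^k$ of $v^k$ satisfies
\begin{equation}\label{eq:w}
\|w^k\|_2\asymp\sqrt{r_k/m},\qquad \|(A^\top w^k-\hat x)_T\|_2\le C\sqrt{r_k\delta}
\end{equation}
for all $T\subset[n]\setminus\Lambda^k$ with $|T|\le2s$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:c} we always have $F(\xi)\le Cmt^3$, and we can choose $C_0$ so that $F(\xi)\asymp m\theta^3$ whenever $\theta\ge C_0\delta$. Choose $\delta_0$ so that the right side of \eqref{eq:a} is at most $1/4$. For $k\ge1$ write $\xi=x^k/\|x^k\|_2$, $\theta=\theta_k$ and $\beta=1/\|x^k\|_2=\ip{g,\xi}$. Then $\beta>0$ and $|\beta-\cos\theta|\le1/4$.

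(i) Only the last inequality needs proof, and we may assume $r_k\le1/2$ and $\theta\ge C_0\delta$. The unit vector $\xi'$ in the direction of $\hat x_{\Lambda^k}$ makes the angle $\arcsin r_k$ with $\hat x$, and $\ip{g,\xi'}\ge1/2$. Since $\xi'/\ip{g,\xi'}$ is feasible,
$$cm\theta^3\le\beta^{-2}F(\xi)=F(x^k)\le4F(\xi')\le Cm(r_k+\delta)^3 .$$

(ii) For $k=0$ take $w^0=y/c_0$ and use \eqref{eq:a}. For $k\ge1$, part (i) gives $\theta\asymp r_k$ and $\theta\ge C_0\delta$. We have $\beta^2v^k=\beta\rho(\xi)+F(\xi)y/c_0$. Put
$$\mu:=\frac{\beta m\sin\theta}{\pi}+F(\xi).$$
If $\theta\le\pi/3$ then $\beta\ge1/4$, and otherwise $F(\xi)\asymp m$. In both cases, using $\ip{\rho(\xi),y}\ge0$,
$$\mu\asymp m\theta,\qquad \|\beta^2v^k\|_2^2\asymp\beta^2F(\xi)+F(\xi)^2/m\asymp m\theta^3 .$$
A unit vector $u$ supported on $T$ is orthogonal to $\xi$. So \eqref{eq:a} and \eqref{eq:b} give
$$|\ip{\beta^2A^\top v^k-\mu\hat x,u}|\le C\beta m\theta\sqrt{\theta\delta}+CF(\xi)\sqrt\delta\le Cm\theta\sqrt{\theta\delta}.$$
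Take $w^k=\beta^2v^k/\mu$.
\end{proof}

By \eqref{eq:w}, one wrong index can have squared score $\ip{A_j,\bar v^k}^2$ of order at most $sL$. We now show that all the wrong indices of a run together obey the same bound. Part (ii) is for use in Appendix B.

\begin{lemma}\label{lem:budget}
Let $\mathcal X\subset\Sigma_s$ be a deterministic set of at most $n^s$ signals. With probability at least $1-1/(mn)$ the following hold, where $C_1$ is an absolute constant and the sums run over the steps $k<2s$ that the algorithm performs.
\begin{itemize}
\item[(i)] For every $\hat x\in\Sigma_s$,
$$\sum_{k:\,j_k\notin S}\ip{A_{j_k},\bar v^k}^2\le C_1sL.$$
\item[(ii)] For every $\hat x\in\mathcal X$,
$$\sum_{k:\,r_k>0}\Big(\ip{A_{j_k},\bar v^k}-\frac{\hat x_{j_k}}{r_k^2}\ip{A\hat x_{S\setminus\Lambda^k},\bar v^k}\Big)^2\le C_1sL.$$
\end{itemize}
\end{lemma}

\begin{proof}
Fix a subspace $V\subset\R^n$, a sign vector $y$ that is a measurable function of the restriction $A|_V$, and a deterministic list of distinct indices $i_0,\dots,i_{2s-1}$. Put $I_k=\{i_0,\dots,i_{k-1}\}$ and $V_k=V+\R^{I_k}$. Let $u_k$ be the projection of $e_{i_k}$ onto $V_k^\perp$, and set
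$$\zeta_k=\ip{Au_k,v_{I_k}}/\|v_{I_k}\|_2 ,$$
with $\zeta_k=0$ if $v_{I_k}=0$. The vector $v_{I_k}$ and the numbers $\zeta_0,\dots,\zeta_{k-1}$ are determined by $A|_{V_k}$, while $Au_k$ is independent of $A|_{V_k}$. Given $A|_{V_k}$, the variable $\zeta_k$ is thus centered Gaussian with variance at most $1$. Hence $\E\exp(\sum_k\zeta_k^2/4)\le2^s$, and
\begin{equation}\label{eq:chi}
\mathbb P\Big\{\sum_k\zeta_k^2>C_1sL\Big\}\le2^se^{-C_1sL/4}.
\end{equation}

For (i), take $V=\R^S$ with $|S|\le s$. Then $u_k=e_{i_k}$ whenever $i_k\notin S$. An arrangement of $m$ hyperplanes in $\R^S$ has at most $(2m+1)^s$ faces, so signals supported on $S$ produce at most that many sign vectors. Listed in lexicographic order, with the last one repeated if necessary, each of them is a function of $A_S$.

For (ii), take $V=\R\hat x$ with $\hat x\in\mathcal X$, and $y=\sign(A\hat x)$. Whenever $S\not\subset I_k$,
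$$u_k=e_{i_k}-\hat x_{i_k}\,\hat x_{S\setminus I_k}/\|\hat x_{S\setminus I_k}\|_2^2 .$$

There are at most $e^{CsL}$ choices of subspace, sign vector and list in total. Every run of the algorithm follows an initial segment of one of the lists. A union bound in \eqref{eq:chi}, with $C_1$ large, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Since $\Phi\ge\delta/\sqrt2$ and the error is at most $2$, we may assume $\delta\le\delta_0$. Work on the events of Lemmas \ref{lem:conc} and \ref{lem:budget}, and let $\hat x\in\Sigma_s$. Let $N$ be the final number of indices. By Lemma \ref{lem:step}(i), it suffices to show $r_N\le C\Phi$, and we may assume $r_N\ge C_0\delta$. Then $r_k\ge C_0\delta$ for all $k\le N$. In particular $v^N\ne0$, so $N=s+\ell$.

The set $U=S\setminus\Lambda^N$ is nonempty. The number of wrong indices is $q=N-|S|+|U|$, so
$$\max\{\ell+1,|U|\}\le q\le2s .$$
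By Lemma \ref{lem:budget}(i), some wrong step $k$ has $\ip{A_{j_k},\bar v^k}^2\le C_1sL/q$. Since $j_k$ has the largest score, $\|A^\top w^k\|_\infty\le C\sqrt{r_k\delta/q}$. Then \eqref{eq:w} gives
$$\|\hat x_T\|_2\le C\sqrt{r_k\delta}\,\Big(1+\sqrt{|T|/q}\Big)\qquad\text{for all }T\subset S\setminus\Lambda^k .$$
Taking $T=S\setminus\Lambda^k$ gives $r_k\le C\delta s/q\le C\delta s/(\ell+1)$. Also $r_k\le1$. Taking $T=U$ now gives
$$r_N\le C\sqrt{r_k\delta}\le C\Phi .\qedhere$$
\end{proof}

\section{Proof of Theorem \ref{th:main}(ii)}

We recall three facts about a standard Gaussian vector $G$ and a finite set $T$ of vectors \cite[Chapters 5 and 7]{Ver}. Write $M_T=\max_{z\in T}\ip{G,z}$.
\begin{itemize}
\item \emph{Concentration:} $|M_T-\E M_T|\le\tau\max_{z\in T}\|z\|_2$ with probability at least $1-2e^{-\tau^2/2}$.
\item \emph{Sudakov:} if distinct points of $T$ are at distance at least $r$ (we call such a set $r$-separated), then $\E M_T\ge cr\sqrt{\log|T|}$.
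\item \emph{Sudakov--Fernique:} if $T'$ is the image of $T$ under a $1$-Lipschitz map into a Euclidean space, then $\E M_{T'}\le\E M_T$.
\end{itemize}

In this appendix constants may depend on $D$, and ``with high probability'' means with probability at least $1-Cn^{-c}$. We may assume that $n$ is large, and then so is $n/s\ge n^{1/D}$.

Choose $s-1$ disjoint blocks of size $d=\lfloor n/(2s)\rfloor$ in $\{2,\dots,n\}$. At least $s$ indices of this set remain unused. For $0<r\le1/2$, let $\mathcal X_r$ consist of the $d^{s-1}$ signals
$$\hat x=\sqrt{1-r^2}\,e_1+\frac r{\sqrt{s-1}}\sum_{j\in I}e_j,$$
where $I$ contains one index from each block. Two of them at distance less than $r$ differ in fewer than $(s-1)/2$ blocks. So each has at most $2^{s-1}d^{(s-1)/2}$ such neighbors, itself included. It follows that any subset containing at least half of $\mathcal X_r$ contains an $r$-separated set of size at least
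\begin{equation}\label{eq:pack}
\tfrac12(\sqrt d/2)^{s-1}\ge e^{\gamma sL},\qquad \gamma:=1/(8D).
\end{equation}

We begin with a counting bound of a standard kind, which applies to every decoder.

\begin{lemma}\label{lem:any}
With high probability, two signals in $\Sigma_s$ at distance at least $c\delta$ have the same sign vector.
\end{lemma}

\begin{proof}
Let $r=c_1\delta$ with $c_1\le1/2$ small, and define
$$H(y)=\sum_{i:\,y_i\ne\sign(A_{i1})}\frac{|A_{i1}|}r,\qquad M=\sum_{i=1}^me^{-|A_{i1}|/r}.$$
Since $\sum_ye^{-H(y)}=\prod_i(1+e^{-|A_{i1}|/r})\le e^M$, at most $e^{\tau+M}$ sign vectors have $H(y)\le\tau$.

For fixed $\hat x\in\mathcal X_r$ we have $\ip{a_i,\hat x}=\sqrt{1-r^2}A_{i1}+rZ_i$, with $Z_i$ standard Gaussian and independent of $A_{i1}$. Row $i$ contributes to $H(\sign(A\hat x))$ only if $|A_{i1}|\le2r|Z_i|$. Hence
$$\E e^{H(\sign(A\hat x))}\le\big(1+2r\,\E|Z_1|e^{2|Z_1|}\big)^m\le e^{Cmr}.$$
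Also $\E e^M\le(1+2\E e^{-|A_{11}|/r})^m\le e^{Cmr}$.

Take $\tau=\gamma sL/3$, and $c_1$ so small that $Cmr\le\tau/2$. By Markov's inequality, with probability at least $1-3e^{-\tau/2}$, we have $M\le\tau$ and at least half of the signals in $\mathcal X_r$ have $H\le\tau$. These signals produce at most $e^{2\tau}$ sign vectors. By \eqref{eq:pack} they contain an $r$-separated set of size at least $e^{3\tau}$, so two members of that set share a sign vector.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
We shall choose a large integer $K$, then a small $\alpha>0$, then a small $\delta_1>0$, all depending only on $D$. The other constants do not depend on these three.

If $\delta>\delta_1$ or $\ell+1>\delta_1s$, then $\Phi\le\delta/\sqrt{\delta_1}$ and Lemma \ref{lem:any} gives the claim. Otherwise set
$$Q=4\big\lceil\max\{\ell+1,\delta s\}\big\rceil,\qquad r=\frac{\alpha\delta s}Q,\qquad \omega=\sqrt{mr^3},\qquad \Gamma=\sqrt{\frac{sL}Q}.$$
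Then $r\le\alpha/4$, $Q/s\le8\delta_1$ and $\delta/r\le8\delta_1/\alpha$. So the quantity
$$\Delta:=r^2+\sqrt{\delta/r}+KQ/s$$
can be made as small as we wish.

Fix a set $J$ of $Q$ unused indices, and an $r$-separated set $\mathcal X\subset\mathcal X_r$ with $|\mathcal X|\ge e^{\gamma sL}$. We shall find $\hat x\in\mathcal X$ for which STrMP selects more than half of $J$.

\medskip\noindent\emph{Step 1: choice of the signal.}
For $\hat x\in\mathcal X$, let $\rho_{\hat x}$ be the residual $\rho(e_1)$ for the signs of $\hat x$. It does not involve $A_J$. If two signals give different signs in row $i$, their residuals differ there by $|A_{i1}|$ in absolute value.

For distinct $\hat x,\hat x'\in\mathcal X$, a row gives different signs and has $|A_{i1}|\ge r/8$ with probability at least $r/\pi-r/10\ge r/5$. By Chernoff's bound there are at least $mr/10$ such rows, except with probability $e^{-mr/40}$. There are at most $n^{2s}$ pairs, and $mr=(r/\delta)sL$ with $r/\delta$ large. Together with \eqref{eq:c}, this shows that with high probability
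$$\|\rho_{\hat x}-\rho_{\hat x'}\|_2\ge c\omega,\qquad \|\rho_{\hat x}\|_2\le C\omega\qquad\text{for all distinct }\hat x,\hat x'\in\mathcal X .$$
These inequalities involve only the columns outside $J$. Condition on those columns, and assume that the inequalities hold.

Let $G=Q^{-1/2}\sum_{j\in J}A_j$, and choose $\hat x\in\mathcal X$ to maximize $\ip{G,\rho_{\hat x}}$. By Sudakov's inequality and concentration, $\ip{G,\rho_{\hat x}}\ge c\omega\sqrt{sL}$ with high probability. Each vector $A_j-G/\sqrt Q$, $j\in J$, is centered Gaussian with covariance at most the identity. It is independent of $G$, and hence of $\hat x$. Since $Q/s$ is small, with high probability
\begin{equation}\label{eq:decoy}
\ip{A_j,\rho_{\hat x}}\ge c\omega\Gamma-C\omega\sqrt L\ge c_2\omega\Gamma\qquad\text{for all }j\in J .
\end{equation}

We now remove the conditioning and record one more event. For fixed $\hat x'\in\mathcal X$ and $\Lambda$, the vector $v_\Lambda-\rho_{\hat x'}$, computed with the signs of $\hat x'$, is independent of $A_{J\setminus\Lambda}$. A union bound over at most $e^{CsL}$ pairs $(\hat x',\Lambda)$ shows that, with high probability,
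\begin{equation}\label{eq:fresh}
\Big|\sum_{j\in J\setminus\Lambda}\ip{A_j,v_\Lambda-\rho_{\hat x'}}\Big|\le C\sqrt{QsL}\,\|v_\Lambda-\rho_{\hat x'}\|_2
\end{equation}
for all $\hat x'\in\mathcal X$ and $|\Lambda|\le s$. From now on assume \eqref{eq:decoy}, \eqref{eq:fresh} and the events of Lemmas \ref{lem:conc} and \ref{lem:budget}. The rest of the proof is deterministic.

\medskip\noindent\emph{Step 2: the residual moves little in $KQ$ steps.}
By \eqref{eq:a}, $\|g-\hat x\|_\infty\le C\sqrt\delta$. Hence $j_0=1$ and $x^1=e_1/g_1$, with $g_1=1+O(\Delta)$. For $1\le k\le KQ$,
$$r^2\Big(1-\frac{KQ}{s-1}\Big)\le r_k^2\le r^2 .$$
In particular $r_k\ge r/2\ge C_0\delta$. As $KQ<s$, Lemma \ref{lem:step} shows that all these steps are performed.

We have $\theta_1=\arcsin r$ and $\theta_k\ge r_k$, and \eqref{eq:a} gives $\|x^k\|_2\ge1-C\sqrt\delta$. So \eqref{eq:c} and the properties of $f$ give
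$$\frac{2\omega^2}{3\pi}(1-C\Delta)\le F(x^k)\le F(x^1)\le\frac{2\omega^2}{3\pi}(1+C\Delta).$$
Since $x^1$ is feasible on $\Lambda^k$, inequality \eqref{eq:pyth} gives $\|\rho(x^k)-\rho(x^1)\|_2\le C\omega\sqrt\Delta$. Moreover $\rho(x^1)=\rho_{\hat x}/g_1$ and $\|F(x^k)y/c_0\|_2\le C\omega r^{3/2}$. Therefore
\begin{equation}\label{eq:move}
\|v^k-\rho_{\hat x}\|_2\le C\omega\sqrt\Delta,\qquad \|v^k\|_2\le C\omega\qquad(1\le k\le KQ).
\end{equation}

\medskip\noindent\emph{Step 3: more than half of $J$ is selected.}
Suppose instead that $|J\setminus\Lambda^k|\ge Q/2$ for all $k\le KQ$. By \eqref{eq:decoy}--\eqref{eq:move}, the average of $\ip{A_j,v^k}$ over $J\setminus\Lambda^k$ is at least $(c_2-C\sqrt\Delta)\omega\Gamma\ge c_2\omega\Gamma/2$. The greedy rule then gives
$$|\ip{A_{j_k},\bar v^k}|\ge c_3\Gamma\qquad(1\le k\le KQ).$$
On the other hand, \eqref{eq:w} gives $|\ip{A\hat x_{S\setminus\Lambda^k},w^k}|\le r_k^2+Cr_k\sqrt{r_k\delta}\le Cr_k^2$. As $j_k\ne1$, we have $|\hat x_{j_k}|\le r/\sqrt{s-1}$, and so
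$$\frac{|\hat x_{j_k}|}{r_k^2}\,|\ip{A\hat x_{S\setminus\Lambda^k},\bar v^k}|\le\frac{Cr}{\sqrt s\,\|w^k\|_2}\le C\sqrt{\frac{mr}s}=C\sqrt\alpha\,\Gamma\le\frac{c_3\Gamma}2$$
for small $\alpha$. The sum in Lemma \ref{lem:budget}(ii) is thus at least
$$KQ\,c_3^2\Gamma^2/4=Kc_3^2sL/4 .$$
Choosing $K>4C_1/c_3^2$ gives a contradiction.

So the final index set contains more than $Q/2$ elements of $J$. It has at most $s+\ell$ elements, and hence misses at least $Q/2-\ell\ge Q/4$ indices of $S$. Each of these carries the entry $r/\sqrt{s-1}$. Since $Q\le8\max\{\ell+1,\delta s\}$,
$$\|x^\sharp-\hat x\|_2\ge\frac r2\sqrt{\frac Qs}=\frac{\alpha\delta}2\sqrt{\frac sQ}\ge\frac{\alpha}{6}\,\Phi .\qedhere$$
\end{proof}

\section{Proof of Theorem \ref{th:first}}

Here ``with high probability'' means with probability tending to $1$. Put
$$M_{\rm in}=\frac{\lambda m}{\sqrt s},\qquad M_{\rm out}=\sqrt{2ms\log(n/s)},\qquad\text{so that}\quad \frac{M_{\rm in}^2}{M_{\rm out}^2}\to\frac\kappa\pi .$$

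\begin{proof}[Proof of (i)]
By \cite[Lemma 2.1]{PV2} and the usual bound on the Gaussian width of $\Sigma_s$,
$$\E\sup_{\hat x\in\Sigma_s}\big|\,\|A\hat x\|_1-\lambda m\big|\le C\sqrt{ms\log(en/s)}=o(m).$$
So with high probability every $\hat x\in\Sigma_s$ satisfies
$$\max_{j\in\supp(\hat x)}|\ip{A_j,y}|\ge\frac{\ip{A^\top y,\hat x}}{\|\hat x\|_1}\ge\frac{\|A\hat x\|_1}{\sqrt s}\ge(1-o(1))M_{\rm in}.$$

Now fix $S$ with $|S|\le s$ and $j\notin S$, and condition on $A_S$. The sign vectors of signals supported on $S$ form a set $Y\subset\{-1,1\}^m$ of VC dimension at most $s$. For such a set, Dudley's entropy bound gives $\E\max_{y\in Y}|\ip{A_j,y}|\le C\sqrt{ms}=o(M_{\rm out})$; see \cite[Section 8.3]{Ver}. The number of pairs $(S,j)$ is at most
$$n(en/s)^s=\exp\big((1+o(1))s\log(n/s)\big).$$
By concentration and a union bound, with high probability all these maxima are at most $(1+o(1))M_{\rm out}$. Since $\kappa>\pi$, the claim follows.
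\end{proof}

\begin{proof}[Proof of (ii)]
Fix $\eta>0$ so small that eventually $(1+\eta)M_{\rm in}<(1-\eta)M_{\rm out}$. Choose $s$ disjoint blocks of size $d=\lfloor(n-1)/s\rfloor$ in $[n-1]$. Let $\mathcal U$ consist of the $d^s$ vectors with one entry $1/\sqrt s$ in each block and zeros elsewhere. Put $y_u=\sign(Au)$, and call $u\in\mathcal U$ \emph{regular} if
$$\max_{j\in\supp(u)}|\ip{A_j,y_u}|\le(1+\eta)M_{\rm in}.$$
For fixed $u$, each of these inner products is a sum of $m$ independent sub-Gaussian variables with total mean $M_{\rm in}$. So $u$ fails to be regular with probability at most $2se^{-c\eta^2m/s}=o(1)$. By Markov's inequality, with high probability the set $\mathcal U'$ of regular vectors is a fraction $1-o(1)$ of $\mathcal U$.

Distinct $u,u'\in\mathcal U$ make an angle $\theta\in[s^{-1/2},\pi/2]$, and $\|y_u-y_{u'}\|_2^2/4$ is binomial with parameters $m$ and $\theta/\pi$. Since $m/\sqrt s\gg s\log d$, Chernoff's bound shows that with high probability all pairs satisfy
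$$\|y_u-y_{u'}\|_2^2\ge(1-\eta)\frac{4m\theta}\pi\ge(1-\eta)m\|u-u'\|_2^2 .$$
The last step uses $1-\cos\theta\le2\theta/\pi$ on $[0,\pi/2]$.

These events involve only the first $n-1$ columns. Condition on those columns, and let $G$ be a standard Gaussian vector in $\R^n$. The Sudakov--Fernique inequality gives
$$\E\max_{u\in\mathcal U'}\ip{A_n,y_u}\ge\sqrt{(1-\eta)m}\ \E\max_{u\in\mathcal U'}\ip{G,u}.$$
The maximum of $\ip{G,u}$ over all of $\mathcal U$ is $s^{-1/2}$ times the sum of the block maxima of $G$, so its mean is $(1-o(1))\sqrt{2s\log d}$. The maximizer is uniform on $\mathcal U$ and independent of the maximum. When it falls outside $\mathcal U'$, we use any fixed $u_0\in\mathcal U'$ instead. This gives
$$\E\max_{u\in\mathcal U'}\ip{G,u}\ge\frac{|\mathcal U'|}{|\mathcal U|}\,\E\max_{u\in\mathcal U}\ip{G,u}-1=(1-o(1))\sqrt{2s\log(n/s)}.$$
Since $\sqrt m=o(M_{\rm out})$, concentration shows that with high probability some regular $u$ has $\ip{A_n,y_u}\ge(1-\eta)M_{\rm out}$. For $\hat x=u$, the index $n$ has a larger score than every index of the support.
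\end{proof}

\end{document}
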